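# TwinAudit: The Minimax Cost of Informal Selection for Population-Based and Projection-Based Targets in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Informal feature selection can be neither described nor rerun. We ask how much information must be withheld from such a selection to control the false coverage rate (FCR) with intervals of nearly oracle width. We study Gaussian linear models with known variance and designs of bounded condition number. An arbitrary analyst sees one statistical twin of the data, whose least-squares risk is at most $1+\epsilon$ times that of the original, and reports at least $k$ intervals. These are then widened. The benchmark is an oracle that knows the targets and works at a slightly smaller, fixed error level.

For large $k$, the two usual targets behave very differently. For projection-based coefficients, with unreported control variables allowed, the minimax excess width is of order $(\epsilon\log k)^{-1/2}$ standard errors for all $0<\epsilon\le1$. For population-based coefficients it is of order $(\log k)^{-1/2}$ throughout $k^{-a}\le\epsilon\le1$, for each fixed $a\in(0,1)$, and it diverges when $k\epsilon\to0$. The lower bounds cover every way of generating the twin. An explicit method, TwinAudit, attains both rates with FCR at most the nominal level, without refitting and without conditions on the signal. If $k\ge p^{1/2+c}$, where $p$ is the number of features and $c>0$, its twin for population-based targets is asymptotically indistinguishable from real data. The exponent $1/2$ is sharp, and the corresponding statement for projection-based targets is false.

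## 1 Introduction

Post-selection inference is most difficult when the selection involves plots, judgment and outside knowledge. Its rule is then unknown and its output is observed only once. We study the shortest intervals available in this situation under the false coverage rate (FCR) criterion of Benjamini and Yekutieli (2005).

We work with the fixed-design model
$$
\mathbf y=\boldsymbol\mu+\mathbf Z,\qquad \boldsymbol\mu=\mathbf X\boldsymbol\beta^*,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n),
$$
where $\mathbf X\in\mathbb R^{n\times p}$ and the known noise variance has been scaled to one. A feature $j$ in a selected model $\mathcal M$ has two natural targets. The *population-based target* is $\beta_j^*$. The *projection-based target* is the $j$th entry of $(\mathbf X_{\mathcal M}^\top\mathbf X_{\mathcal M})^{-1}\mathbf X_{\mathcal M}^\top\boldsymbol\mu$.

Many methods need access to the selection rule. Conditional inference either describes the selection event (Lee et al., 2016; Tian and Taylor, 2018) or learns it from reruns (Liu et al., 2023). Luo et al. (2024) use reruns to estimate the false discovery rate. Our starting point is TwinPoSI (Wang, Li and Li, 2026), which widens initial intervals by an amount calibrated on synthetic datasets called statistical twins. Its aim is the *oracle correction*, the least widening that controls the FCR. It refits the selection procedure, and its guarantee assumes that noncoverage in the twins asymptotically dominates noncoverage in the data.

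Methods that tolerate an unknown rule pay in width or in information. Simultaneous intervals protect against every submodel (Berk et al., 2013). Stability and leakage bounds charge for the information available to the selection (Zrnic and Jordan, 2023; Banerjee, 2026). Splitting and fission reserve independent information for inference (Cox, 1975; Rasines and Young, 2023; Leiner et al., 2025). If fission multiplies the analyst's noise variance by $1+\epsilon$, it multiplies standard errors by $\sqrt{1+1/\epsilon}$. Its intervals therefore grow without bound as the loss to the analyst vanishes.

We show that this trade-off is not forced under the FCR, and we determine the one that is. Our method, TwinAudit, gives the twin to the analyst. It uses the withheld information only to estimate how many of the analyst's intervals miss. For designs of bounded condition number and reports of at least $k$ intervals, the minimax excess over the oracle correction (Definition 2) satisfies, for large $k$,
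$$
\underbrace{\mathcal W^\dagger\asymp\frac1{\sqrt{\epsilon\log k}}\quad(0<\epsilon\le1)}_{\text{projection-based}},
\qquad
\underbrace{\mathcal W^*\asymp\frac1{\sqrt{\log k}}\quad(k^{-a}\le\epsilon\le1)}_{\text{population-based}},
$$
where $a\in(0,1)$ is fixed. At $\epsilon=k^{-1/2}$, for example, the population-based excess vanishes, while the projection-based excess grows polynomially. The gap appears on designs arbitrarily close to orthogonal. The first rate allows unreported controls, and a weaker gap remains when every fitted coefficient is reported.

Several ingredients have precedents. Small fission noise has been used for risk estimation (Oliveira et al., 2021) and empirical Bayes estimation (Ignatiadis and Sun, 2024). Fourier deconvolution and its oscillatory lower bounds are classical (Carroll and Hall, 1988; Stefanski and Carroll, 1990; Fan, 1991). Armstrong et al. (2022) and Xie (2026) pool information across coordinates to obtain average coverage, but do not treat an arbitrary unknown selection. Our sparse perturbation resembles the canaries used in one-run privacy auditing (Steinke et al., 2023). The main new steps are a deconvolution of sparse noise that remains accurate under any selection, and a nearly orthogonal design on which the choice of controls defeats every attempt to concentrate the withheld information.

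Section 2 formulates the problem, Section 3 constructs TwinAudit, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the appendices.

## 2 A Common Formulation for Population-Based and Projection-Based Targets

Inference proceeds in three steps.

1. A *curator* holds $\mathbf y$ and releases a twin $\tilde{\mathbf y}\in\mathbb R^n$, which may be any randomized function of $\mathbf y$.
2. An *analyst* sees $(\tilde{\mathbf y},\mathbf X)$. The analyst reports a model $\hat{\mathcal M}$, a set $\hat{\mathcal S}\subseteq\hat{\mathcal M}$ with $|\hat{\mathcal S}|\ge k$, and finite initial intervals $[\underline\theta_j,\overline\theta_j]$, $j\in\hat{\mathcal S}$, which may be single points. Features in $\hat{\mathcal M}\setminus\hat{\mathcal S}$ serve as controls.
3. Using the data, its own random numbers and the report, the curator chooses a correction $\hat T\in[0,\infty]$.

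The analyst is any measurable rule with independent randomization, and is unknown to the curator.

Both targets have the form $\theta_j=\mathbf c_j^\top\boldsymbol\mu$, with
$$
\mathbf c_j=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf e_j
\qquad\text{or}\qquad
\mathbf c_j=\mathbf X_{\hat{\mathcal M}}(\mathbf X_{\hat{\mathcal M}}^\top\mathbf X_{\hat{\mathcal M}})^{-1}\mathbf e_j .
$$
Let $s_j=\|\mathbf c_j\|$ be the standard error and let $\mathbf u_j=\mathbf c_j/s_j$. The false coverage proportion and the oracle correction are
$$
\operatorname{FCP}(t)=\frac{|\{j\in\hat{\mathcal S}:\theta_j\notin[\underline\theta_j-ts_j,\ \overline\theta_j+ts_j]\}|}{|\hat{\mathcal S}|},
\qquad
T_q=\min\{t\ge0:\operatorname{FCP}(t)\le q\}.
$$
This adapts the oracle of Wang, Li and Li (2026) in two ways. Widening is measured in standard errors, and the oracle uses the realized proportion in place of its expectation.

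Let $\mathcal X_\Lambda$ contain the full-column-rank designs, of all sizes, for which $\mathbf X^\top\mathbf X$ has condition number at most $\Lambda$. Write $\mathbf P$ for the projection onto the column space of $\mathbf X$.

**Definition 1 (Holdout).** A curator has *holdout at most* $\epsilon$ if
$$
\mathbb E\|\mathbf P(\tilde{\mathbf y}-\boldsymbol\mu)\|^2\le(1+\epsilon)p\quad\text{for every }\boldsymbol\beta^*.
$$

Releasing the data has holdout $0$, and equal-noise fission has holdout $1$.

**Definition 2 (Excess width).** Fix $0<\gamma<q<1$. A curator has *excess at most* $w$ if, for every $\boldsymbol\beta^*$ and every analyst,
$$
\mathbb E\operatorname{FCP}(\hat T)\le q,\qquad \mathbb P(\hat T\le T_{q-\gamma}+w)\ge1-\gamma. \tag{1}
$$
For a given design, take the infimum of such $w$ over curators with holdout at most $\epsilon$. Its supremum over $\mathbf X\in\mathcal X_\Lambda$ with $p\ge k$ is denoted by $\mathcal W^*(k,\epsilon)$ for population-based targets and by $\mathcal W^\dagger(k,\epsilon)$ for projection-based targets.

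## 3 The TwinAudit Methodology

### 3.1 Overview of TwinAudit

Let $\mathcal A$ be the $\sigma$-field generated by the twin and the analyst's randomization. Given $\mathcal A$, the standardized errors $z_j=\mathbf u_j^\top(\tilde{\mathbf y}-\boldsymbol\mu)$ are fixed but unknown. The offsets
$$
d_j^+=(\underline\theta_j-\mathbf c_j^\top\tilde{\mathbf y})/s_j,\qquad d_j^-=(\mathbf c_j^\top\tilde{\mathbf y}-\overline\theta_j)/s_j
$$
are observed. For $t\ge0$, the false coverage proportion equals
$$
F(t)=\frac1{|\hat{\mathcal S}|}\sum_{j\in\hat{\mathcal S}}\big(\mathbf 1\{d_j^++z_j>t\}+\mathbf 1\{d_j^--z_j>t\}\big).
$$
Given estimates $\hat\chi_j(\omega)$ of $e^{\mathrm i\omega z_j}$ for $0<\omega\le\Omega$, we estimate a smoothed version of $F$ by
$$
\hat F(t)=1+\frac1\pi\int_0^\Omega\Big(1-\frac\omega\Omega\Big)\operatorname{Im}\Bigg[\frac{e^{-\mathrm i\omega t}}{|\hat{\mathcal S}|}\sum_{j\in\hat{\mathcal S}}\Big(e^{\mathrm i\omega d_j^+}\hat\chi_j(\omega)+e^{\mathrm i\omega d_j^-}\overline{\hat\chi_j(\omega)}\Big)\Bigg]\frac{d\omega}\omega. \tag{2}
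$$
The correction is
$$
\hat T=\frac7{\gamma\Omega}+\inf\{t\ge0:\hat F(t)\le q-3\gamma/5\}. \tag{3}
$$

### 3.2 Dense and Sparse Twins

**Definition 3.** The *dense twin* is $\tilde{\mathbf y}=\mathbf y+\sqrt\epsilon\,\mathbf Z'$, where $\mathbf Z'$ is an independent standard Gaussian vector. For directions $\mathbf u_1,\dots,\mathbf u_p$ fixed in advance and $a\in(0,1)$, the *sparse twin* is
$$
\tilde{\mathbf y}=\mathbf y+\sum_{j=1}^px_j\mathbf u_j,\qquad x_j\overset{\text{iid}}\sim(1-\eta)\delta_0+\eta\,\mathcal N(0,\tau^2),
$$
where $\eta=k^{-a}$, $\tau^2=1/(2\Lambda)$, and the $x_j$ are independent of $\mathbf y$.

Their holdouts are at most $\epsilon$ and $k^{-a}$, respectively. The dense twin is the selection sample of Gaussian fission. The sparse twin is available for population-based targets because their directions do not depend on the selected model.

### 3.3 TwinAudit Procedure

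For the dense twin, put $v=1+1/\epsilon$ and use
$$
\Omega^2=\frac{\log k}{4v},\qquad \hat\chi_j(\omega)=\exp\{\mathrm i\omega v\,\mathbf u_j^\top(\tilde{\mathbf y}-\mathbf y)+v\omega^2/2\}. \tag{4}
$$

For the sparse twin, the analyst may favor or avoid the perturbed features, so these need not be representative of the report. The estimator must correct for this. Let $\varphi_\kappa$ denote the $\mathcal N(0,\kappa)$ density and $\mathrm{He}_l$ the probabilists' Hermite polynomials. With a small constant $\vartheta=\vartheta(a,\Lambda)$ chosen in Appendix A.3, set
$$
\kappa=\frac{\tau^2}{1+\tau^2},\qquad \eta_1=\frac{\eta}{(1-\eta)\sqrt{1+\tau^2}},\qquad \Omega=\vartheta\sqrt{\log k},\qquad r=\Big\lceil\frac{8\vartheta}\kappa\log_2k\Big\rceil .
$$
Define
$$
P_\omega(x)=\sum_{l<r}\frac{\mathrm{He}_l(\mathrm i\omega/\sqrt\vartheta)\,\mathrm{He}_l(x/\sqrt\vartheta)}{l!},\qquad
g_\omega(x)=\mathbf 1\{x\ne0\}\frac{\varphi_\vartheta(x)P_\omega(x)}{\eta_1\varphi_\kappa(x)},
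$$
$$
h_\omega(x)=\mathbf 1\{x\ne0\}\,e^{\mathrm i\omega x/\kappa+\omega^2/(2\kappa)}+g_\omega(x).
$$
The first term of $h_\omega$ accounts for the perturbed features. The second uses them to account for the unperturbed ones. With the known overlap $o_j=\sum_{i\ne j}x_i\mathbf u_i^\top\mathbf u_j$, we take
$$
\hat\chi_j(\omega)=
\begin{cases}
e^{\mathrm i\omega(o_j+x_j/\kappa)},&0<\omega\le1/k,\\
e^{\mathrm i\omega o_j}h_\omega(x_j),&1/k<\omega\le\Omega .
\end{cases} \tag{5}
$$

**Algorithm 1 (TwinAudit).**

1. Release a sparse twin for population-based targets, or a dense twin for projection-based targets. Keep the added noise private.
2. Receive the analyst's report.
3. Compute $\hat\chi_j$ from (4) or (5), and $\hat T$ from (2) and (3).
4. Return $[\underline\theta_j-\hat Ts_j,\ \overline\theta_j+\hat Ts_j]$ for $j\in\hat{\mathcal S}$.

## 4 Theoretical Properties of TwinAudit

### 4.1 FCR Control

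Let $\mathbf R=(\mathbf u_i^\top\mathbf u_j)_{i,j\in\hat{\mathcal S}}$. If $\mathbf X\in\mathcal X_\Lambda$, then $\|\mathbf R\|_{\rm op}\le\Lambda$ for both targets. Indeed, every $(\mathbf X_{\mathcal M}^\top\mathbf X_{\mathcal M})^{-1}$ has condition number at most $\Lambda$, and $\mathbf R$ is a principal submatrix of the associated correlation matrix. The first theorem needs only this bound.

**Theorem 1.** *Fix $0<\gamma<q<1$, $\Lambda\ge1$ and $a\in(0,1)$. There are $k_0$ and $C$, depending only on $(\gamma,\Lambda,a)$, with the following property. Let $k\ge k_0$ and $\mathbf y\sim\mathcal N(\boldsymbol\mu,\mathbf I_n)$, with $n$ and $\boldsymbol\mu$ arbitrary. For every analyst whose reports satisfy $|\hat{\mathcal S}|\ge k$ and $\|\mathbf R\|_{\rm op}\le\Lambda$,*
$$
\mathbb E[\operatorname{FCP}(\hat T)\mid\mathcal A]\le q,\qquad
\mathbb P(T_q\le\hat T\le T_{q-\gamma}+w\mid\mathcal A)\ge1-\gamma/5
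$$
*in each of the following cases.*

*(a) The twin is dense, $0<\epsilon\le1$, the analyst may choose the contrasts $\mathbf c_j$, and $w=40/(\gamma\sqrt{\epsilon\log k})$.*

*(b) The twin is sparse, the contrasts come from the list used to generate it, and $w=C/\sqrt{\log k}$.*

The guarantee is conditional on everything the analyst saw and did, and its constants involve neither $n$ nor $p$.

Theorem 1 also applies when $p>n$. Part (a) covers projection-based targets whenever the selected submodel has bounded condition number. For population-based targets, take debiasing vectors $\mathbf c_j$ (van de Geer et al., 2014) with $\|\mathbf R\|_{\rm op}\le\Lambda$, and a pilot estimate $\tilde{\boldsymbol\beta}$ computed from the twin. Then
$$
\beta_j^*=\mathbf c_j^\top\boldsymbol\mu+(\tilde\beta_j-\mathbf c_j^\top\mathbf X\tilde{\boldsymbol\beta})+(\mathbf e_j-\mathbf X^\top\mathbf c_j)^\top(\boldsymbol\beta^*-\tilde{\boldsymbol\beta}).
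$$
The middle term is observed and can be absorbed into the initial interval. Suppose that, with probability at least $1-\alpha_0$, the last term has modulus at most $w_0s_j$ for all reported $j$. A further widening by $w_0$ then gives FCR at most $q+\alpha_0$.

### 4.2 Minimax Efficiency of Confidence Intervals

Our main result shows that no twin generator or correction rule improves on these rates.

**Theorem 2.** *For every $q\in(0,1)$ there is $\gamma_0(q)>0$ such that the following hold for fixed $\gamma\in(0,\gamma_0]$, $\Lambda>1$ and $a\in(0,1)$, as $k\to\infty$.*

*(a) Uniformly over $0<\epsilon\le1$,*
$$\mathcal W^\dagger(k,\epsilon)\asymp(\epsilon\log k)^{-1/2}.$$

*(b) Uniformly over $k^{-a}\le\epsilon\le1$,*
$$\mathcal W^*(k,\epsilon)\asymp(\log k)^{-1/2}.$$

*(c) If $k\epsilon\to0$, then $\mathcal W^*(k,\epsilon)\to\infty$.*

*The implied constants depend only on $(q,\gamma,\Lambda,a)$.*

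For projection-based targets, vanishing excess is therefore possible exactly when $\epsilon\log k\to\infty$. For population-based targets, the critical holdout is $k^{-1+o(1)}$. A holdout of $k^{-0.99}$ already gives the same order of excess as withholding half of the information.

The lower bound in part (a) uses controls for which no interval is reported. The separation persists without them.

**Theorem 3.** *Fix $q\in(0,1)$, $\Lambda>1$ and $a\in(0,1)$, and let $\gamma$ be sufficiently small in terms of $(q,a)$. There is $c>0$ such that, for every sufficiently large power of two $k$, some design in $\mathcal X_\Lambda$ with $n=p=3k$ has the following property. Every curator with holdout at most $k^{-a}$ has projection-based excess at least $c$, even if all analysts are required to take $\hat{\mathcal S}=\hat{\mathcal M}$.*

On the same designs and at the same holdout, the population-based excess of TwinAudit tends to zero.

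### 4.3 Twins Indistinguishable from the Data

Call a sequence of curators *indistinguishable* if
$$
\sup_{\boldsymbol\beta^*}d_{\rm TV}\{\mathcal L(\tilde{\mathbf y}),\mathcal L(\mathbf y)\}\to0 .
$$
Every analyst's report then has asymptotically the same law as it would have on the original data. In particular, no selection power is lost in the limit.

**Theorem 4.** *Fix $q$, $\gamma$ and $\Lambda$ as in Theorem 2, and let $k,p\to\infty$.*

*(a) If $\mathbf X\in\mathcal X_\Lambda$ and $k\ge p^{1/2+c}$ for some fixed $c>0$, then the sparse twin with a suitable $a$ is indistinguishable and has population-based excess $O((\log k)^{-1/2})$.*

*(b) If $\mathbf X=\mathbf I_p$ and $k=o(\sqrt p)$, every indistinguishable sequence of curators has excess tending to infinity.*

*(c) There are designs in $\mathcal X_\Lambda$ with $k=p^{1-o(1)}$ on which every indistinguishable sequence of curators has projection-based excess tending to infinity.*

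## 5 Discussion

The two targets differ in when their directions become known. Population-based directions are fixed before the twin is released. The curator can perturb a few of them substantially, and a large report cannot avoid all of these without that fact being informative. Projection-based directions are chosen afterwards. Through the choice of controls, an analyst can spread any perturbation thinly over the reported contrasts, and dense Gaussian noise is then rate-optimal.

The results have several limits. They assume Gaussian errors with known variance, and the selection must be made on the twin. The lower bounds are worst-case over designs and analysts, including analysts with outside knowledge of $\boldsymbol\beta^*$. They do not rule out better methods for a known rule such as the LASSO. The slack $\gamma$ is fixed, the constants have not been optimized, and we make no claim about performance at moderate $k$. The population-based rate inside the window $\epsilon=k^{-1+o(1)}$ remains open.

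## Appendix A. Upper Bounds

### A.1 From Fourier estimates to FCR control

Define
$$
\Delta(\omega)=\sup_{|\lambda_j|=1}\mathbb E\Bigg[\bigg|\frac1{|\hat{\mathcal S}|}\sum_{j\in\hat{\mathcal S}}\lambda_j\big(\hat\chi_j(\omega)-e^{\mathrm i\omega z_j}\big)\bigg|\ \Bigg|\ \mathcal A\Bigg].
$$

**Lemma 1.** *If $\int_0^\Omega\Delta(\omega)\,d\omega/\omega\le\gamma^2/25$, the conclusions of Theorem 1 hold with $w=14/(\gamma\Omega)$.*

*Proof.* Condition on $\mathcal A$. Let $\Xi$ have the Fejér density $(1-\cos\Omega u)/(\pi\Omega u^2)$, whose characteristic function is $(1-|\omega|/\Omega)_+$. Extend $F$ to all real $t$ by its formula, and put $F_\Omega(t)=\mathbb E_\Xi F(t+\Xi)$. By Fourier inversion, $F_\Omega$ is given by (2) with $e^{\mathrm i\omega z_j}$ in place of $\hat\chi_j$. Hence
$$
\mathbb E\sup_t|\hat F(t)-F_\Omega(t)|\le\frac2\pi\int_0^\Omega\frac{\Delta(\omega)}\omega\,d\omega\le\frac{\gamma^2}{25}.
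$$
With probability at least $1-\gamma/5$, the supremum is at most $\gamma/5$.

Let $d=7/(\gamma\Omega)$. Then $\mathbb P(\Xi>d)\le2/(\pi\Omega d)\le\gamma/10$. Since $F$ is nonincreasing and $0\le F\le2$, on the preceding event
$$
F(t+d)-2\gamma/5\le\hat F(t)\le F(t-d)+2\gamma/5\qquad\text{for all }t.
$$
The right inequality at $t=T_{q-\gamma}+d$ gives $\hat T\le T_{q-\gamma}+2d$. The left inequality and the right-continuity of $F$ give $F(\hat T)\le q-\gamma/5$, and so $\hat T\ge T_q$. The complementary event adds at most $\gamma/5$ to the expectation. ∎

We will also use the bound
$$
\frac1{|\hat{\mathcal S}|^2}\sum_{i,j\in\hat{\mathcal S}}|R_{ij}|\le\frac{\|\mathbf R\|_F}{|\hat{\mathcal S}|}\le\sqrt{\Lambda/k}. \tag{6}
$$

### A.2 Proof of Theorem 1(a)

Given $\mathcal A$, we have $\tilde{\mathbf y}-\mathbf y\sim\mathcal N((\tilde{\mathbf y}-\boldsymbol\mu)/v,\ \mathbf I/v)$. The variables $v\,\mathbf u_j^\top(\tilde{\mathbf y}-\mathbf y)$ are therefore Gaussian with means $z_j$ and covariance $v\mathbf R$. Thus (4) is conditionally unbiased, and
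$$
|\operatorname{Cov}(\hat\chi_i,\hat\chi_j\mid\mathcal A)|=|e^{v\omega^2R_{ij}}-1|\le v\omega^2e^{v\omega^2}|R_{ij}|.
$$
By (6), $\Delta(\omega)\le\sqrt v\,\omega\,k^{1/8}(\Lambda/k)^{1/4}$. The integral in Lemma 1 is at most $\Lambda^{1/4}k^{-1/8}\sqrt{\log k}$, which tends to zero uniformly in $\epsilon$. Finally, $\Omega^2\ge\epsilon\log k/8$ and $14\sqrt8<40$. ∎

### A.3 Proof of Theorem 1(b)

Let $\Pi$ be the law of $x_j$. By Bayes' formula, its conditional law given $(\mathcal A,\mathbf x_{-j})$ is proportional to $e^{ux-x^2/2}\Pi(dx)$, where $u=z_j-o_j$. This law is
$$
Q_u(dx)=\pi_u\{\delta_0(dx)+\eta_1e^{ux}\varphi_\kappa(x)\,dx\},\qquad \pi_u=\frac1{1+\eta_1e^{\kappa u^2/2}}.
$$
Equivalently, $Q_u=\pi_u\delta_0+(1-\pi_u)\mathcal N(\kappa u,\kappa)$. Write $\mathbb E_u$ for its expectation, suppress $\omega$, and put $\bar h(u)=\mathbb E_uh$.

For large $k$ we have $\eta_1\ge\eta/2\ge1/k$. The inequality $1+t\ge t^\beta$, valid for $t\geq 0$ and $0\le\beta\le1$, then gives
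$$
\pi_ue^{\lambda u^2}\le k^{2\lambda/\kappa}\qquad(0\le\lambda\le\kappa/2,\ u\in\mathbb R). \tag{7}
$$
The uniformity in $u$ in the next lemma is what permits arbitrary selection.

**Lemma 2.** *There is $C_1=C_1(\kappa)$ such that, for fixed $0<\vartheta\le\kappa/6$ and large $k$, the following hold with $K=k^{C_1\vartheta}$, for all $u\in\mathbb R$ and $0\le\omega\le\Omega$:*
$$
|\bar h(u)-e^{\mathrm i\omega u}|\le k^{-\vartheta},\qquad \mathbb E_u|h|^2\le K/\eta,
$$
$$
\max\Big\{\mathbb E_u|h|,\ \ \mathbb E_u|x/\kappa-u|,\ \ \mathbb E_u\big[|h-\bar h(u)|\,|x-\mathbb E_ux|\big]\Big\}\le K .
$$

*Proof.* The first term of $h$ has expectation $(1-\pi_u)e^{\mathrm i\omega u}$. Gaussian integration by parts gives
$$
\mathbb E_ug=\pi_u\int e^{ux}\varphi_\vartheta(x)P_\omega(x)\,dx
=\pi_ue^{\vartheta u^2/2}\sum_{l<r}\frac{\mathrm{He}_l(\mathrm i\omega/\sqrt\vartheta)(\sqrt\vartheta u)^l}{l!}.
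$$
The full series sums to $e^{\mathrm i\omega u-\vartheta u^2/2}$. For $y,t\ge0$ we have $\sum_l|\mathrm{He}_l(\mathrm iy)|t^l/l!=e^{yt+t^2/2}$. Taking $t=2\sqrt\vartheta|u|$ bounds the omitted terms by $2^{-r}e^{2\omega|u|+2\vartheta u^2}$. Since $2\omega|u|\le2\Omega^2/\vartheta+\vartheta u^2/2$, (7) yields
$$
|\bar h(u)-e^{\mathrm i\omega u}|\le2^{-r}k^{2\vartheta}\pi_ue^{3\vartheta u^2}\le k^{2\vartheta-2\vartheta/\kappa}\le k^{-\vartheta},
$$
where we used $\kappa\le1/3$.

For real $y$, Mehler's formula gives
$$
\sum_l\frac{|\mathrm{He}_l(\mathrm iy)|^2}{2^l\,l!}=\frac2{\sqrt3}e^{y^2},\qquad
\sum_l\frac{\mathrm{He}_l(y)^2}{2^l\,l!}=\frac2{\sqrt3}e^{y^2/3}.
$$
By Cauchy–Schwarz, $|P_\omega(x)|\le2^{r+1}k^{\vartheta/2}e^{x^2/(6\vartheta)}$. Hence, for large $k$,
$$
\varphi_\vartheta(x)|P_\omega(x)|\le k^{9\vartheta/\kappa}e^{-x^2/(3\vartheta)},\qquad \sup|g|\le4k^{9\vartheta/\kappa}/\eta .
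$$
Integrating the first bound and applying (7), we obtain
$$
\mathbb E_u\big[|g|(1+|x|+|u|)\big]\le C_\vartheta k^{9\vartheta/\kappa}\pi_ue^{\vartheta u^2}\le C_\vartheta k^{11\vartheta/\kappa}.
$$
Similarly, $\mathbb E_u|x/\kappa-u|\le\pi_u|u|+\kappa^{-1/2}\le C_\vartheta k^{2\vartheta/\kappa}$.

The remaining claims follow from these bounds and the inequalities
$$
|h-g|\le k^\vartheta,\quad |\bar h|\le2,\quad |\mathbb E_ux|\le|u|,\quad \mathbb E_u|x-\mathbb E_ux|\le2\kappa\,\mathbb E_u|x/\kappa-u| . \qquad ∎
$$

Choose $\vartheta\le\kappa/6$ with $C_1\vartheta\le\min\{(1-a)/2,\,1/8\}$, and condition on $\mathcal A$. For $\omega\le1/k$, Lemma 2 gives $\Delta(\omega)\le K\omega$. For larger $\omega$, put
$$
Y_j=e^{\mathrm i\omega o_j}\{h(x_j)-\bar h(z_j-o_j)\}.
$$
Then
$$
|\hat\chi_j-e^{\mathrm i\omega z_j}-Y_j|\le k^{-\vartheta},\qquad \mathbb E[Y_j\mid\mathbf x_{-j}]=0,\qquad \mathbb E|Y_j|^2\le K/\eta .
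$$

For distinct $i,j\in\hat{\mathcal S}$, obtain $Y_j'$ from $Y_j$ by replacing $x_i$ in $o_j$ with $\bar x_i=\mathbb E[x_i\mid\mathbf x_{-i}]$. As $Y_j'$ is a function of $\mathbf x_{-i}$, we have $\mathbb E[Y_i\overline{Y_j'}]=0$. The laws $Q_u$ form an exponential family, so $|\bar h'(u)|=|\operatorname{Cov}_u(h,x)|\le K$. Therefore
$$
|Y_j-Y_j'|\le|R_{ij}|\,|x_i-\bar x_i|\,\{\Omega(|h(x_j)|+2)+K\}.
$$
Apply Lemma 2, first given $\mathbf x_{-i}$ and then given $\mathbf x_{-j}$. For large $k$ this gives
$$
|\mathbb E[Y_i\overline{Y_j}]|\le|R_{ij}|\,K\{\Omega(K+2)+K\}\le4\Omega K^2|R_{ij}|.
$$
By (6),
$$
\Delta(\omega)\le k^{-\vartheta}+\big\{Kk^{a-1}+4\Omega K^2\sqrt{\Lambda/k}\big\}^{1/2}\qquad(1/k<\omega\le\Omega).
$$
This bound is polynomially small in $k$. The integral in Lemma 1 is at most $K/k$ plus $\log(k\Omega)$ times the bound, so it tends to zero. ∎

Theorem 1 gives the upper bounds in Theorem 2(a) and (b).

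### A.4 Proof of Theorem 4(a)

Here $\mathbf R$ is the Gram matrix of all $p$ directions. The likelihood ratio of $\tilde{\mathbf y}$ to $\mathbf y$ has second moment $\mathbb E\exp(\mathbf x^\top\mathbf R\mathbf x')$, where $\mathbf x'$ is an independent copy of $\mathbf x$. This is the usual second-moment calculation for Gaussian mixtures (Ingster and Suslina, 2003).

Given the supports $J$ and $J'$, the expectation equals
$$
\det(\mathbf I-\tau^4\mathbf R_{JJ'}\mathbf R_{JJ'}^\top)^{-1/2}\le\exp\Big(\tau^4\sum_{i\in J,\,j\in J'}R_{ij}^2\Big),
$$
because $\tau^4\Lambda^2=1/4$. Every row sum of $(\tau^4R_{ij}^2)$ is at most $1/4$. Using $e^t-1\le2t$ on $[0,1]$, averaging over $J$ gives at most $\exp(\eta|J'|/2)$. Averaging over $J'$ then gives at most $\exp(\eta^2p)$. Thus
$$
d_{\rm TV}\{\mathcal L(\tilde{\mathbf y}),\mathcal L(\mathbf y)\}\le\tfrac12(e^{\eta^2p}-1)^{1/2}.
$$
This tends to zero when $1/(1+2c)<a<1$. Theorem 1(b) bounds the excess. ∎

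## Appendix B. Lower Bounds

### B.1 Reduction to two analysts

All designs in this appendix are square and invertible. Draw $\boldsymbol\mu\sim\mathcal N(\mathbf 0,\lambda\mathbf I_p)$ with $\lambda\ge p$, and put $\sigma_0^2=\lambda/(1+\lambda)\ge1/2$. Let $\mathcal C$ be generated by $\mathbf y$ and all of the curator's randomization. Whatever the curator does,
$$
\mathbf V:=(\tilde{\mathbf y}-\boldsymbol\mu)/\sigma_0\quad\text{satisfies}\quad \mathbf V\mid\mathcal C\sim\mathcal N(\boldsymbol\alpha,\mathbf I_p)
$$
for some $\mathcal C$-measurable $\boldsymbol\alpha$.

If the holdout is at most $\epsilon$ and $\lambda$ is large enough, then $\mathbb E\|\boldsymbol\alpha\|^2\le(1+\epsilon)p/\sigma_0^2-p\le2\epsilon p$. Hence
$$
\mathbb P(\|\boldsymbol\alpha\|^2\le2\epsilon p/\gamma)\ge1-\gamma. \tag{8}
$$
For indistinguishable curators, $\|\mathbf V\|^2=p+O_{\mathbb P}(\sqrt p)$. Given $\mathcal C$, the variable $\|\mathbf V\|^2-p$ has mean $\|\boldsymbol\alpha\|^2$ and variance $2p+4\|\boldsymbol\alpha\|^2$. Chebyshev's inequality therefore gives
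$$
\|\boldsymbol\alpha\|^2=O_{\mathbb P}(\sqrt p). \tag{9}
$$

Our analysts will use $\mathbf V$. For each fixed $\boldsymbol\beta^*$, such a rule is a randomized function of $\tilde{\mathbf y}$. So (1) applies to it, and continues to hold after averaging over the prior.

**Lemma 3.** *Let $0\le t_0<t_1$ and $q_1(1-5\gamma)>q$. Suppose that, on an event $E\in\mathcal C$ of probability at least $1-\gamma$, two analysts $A_0,A_1$ satisfy the following conditionally on $\mathcal C$:*

- *their reports are within $\gamma$ in total variation;*
- *under $A_0$, $\operatorname{FCP}(t_0)\le q-\gamma$ with probability at least $1-\gamma$;*
- *under $A_1$, $\operatorname{FCP}(t_1)\ge q_1$ with probability at least $1-\gamma$.*

*Then (1) fails for $w=t_1-t_0$.*

*Proof.* If (1) held, then $\mathbb P_0(E,\hat T\le t_1)\ge1-3\gamma$. It would follow that $\mathbb P_1(E,\hat T\le t_1)\ge1-4\gamma$. The FCR under $A_1$ would then be at least $q_1(1-5\gamma)>q$. ∎

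Whenever a rule below selects fewer than $k$ features, it reports all of its candidates instead.

### B.2 Two selections that look alike

**Lemma 4.** *There are functions $\psi_0,\psi_1:\mathbb R\to[0,1]$ and numbers $0<\ell_0<\ell_1$ and $0<q_0<q<q_1<1$, depending only on $q$, with the following property. Fix $L$, and let $V_j\sim\mathcal N(m_j,1)$, $j\le N$, be independent, where*
$$
\tfrac12k\log k\le N\le2k\log k,\qquad \textstyle\sum_jm_j^2\le LN .
$$
*Put $\Omega_0=2\sqrt{\log k}$, and let $S_i$ retain each $j$ independently with probability $\psi_i(\Omega_0V_j)$. As $k\to\infty$, uniformly in the means, the laws of $S_0$ and $S_1$ are within $o(1)$ in total variation. Moreover, with probability $1-o(1)$:*

- *$|S_0|\ge k$ and $|S_1|\ge k$;*
- *at most a fraction $q_0$ of $S_0$ has $\Omega_0|V_j|>\ell_0$;*
- *at least a fraction $q_1$ of $S_1$ has $\Omega_0|V_j|>\ell_1$.*

*Proof.* The function $f(t)=(\sin t/t)^2$ has integral $\pi$, and its Fourier transform is supported in $[-2,2]$. Choose $\ell_0$ with $\int_{|t|>\ell_0}f=q\pi$. The map $\nu\mapsto\int_{-\ell_0}^{\ell_0}f(t)\cos(\nu t)\,dt$ is analytic and nonzero at $0$, so it is nonzero at some $\nu\ge3$.

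Both functions $f(t)(1\pm\cos\nu t)/2$ have integral $\pi/2$. After normalization, one has mass below $q$ outside $[-\ell_0,\ell_0]$ and the other has mass above $q$. Call them $\psi_0$ and $\psi_1$. Choose $\ell_1>\ell_0$ so that the tail mass of $\psi_1$ beyond $\ell_1$ still exceeds $q$. Choose $q_0$ and $q_1$ strictly between $q$ and the respective tail masses.

The Fourier transform of $\psi_0-\psi_1$ is integrable and vanishes on $(-1,1)$. For every mean $m_j$, this gives
$$
|\mathbb E(\psi_0-\psi_1)(\Omega_0V_j)|\le Ce^{-\Omega_0^2/2}=C/k^2 .
$$
Summing over $j$ proves the total variation claim.

The standard normal density $\varphi$ is bounded and Lipschitz. For any Borel set $B$, therefore,
$$
\frac{\Omega_0}N\,\mathbb E|\{j\in S_i:\Omega_0V_j\in B\}|
=\frac1N\sum_j\int_B\psi_i(t)\varphi\Big(\frac t{\Omega_0}-m_j\Big)dt
=\bar\varphi\int_B\psi_i+o(1),
$$
where $\bar\varphi=N^{-1}\sum_j\varphi(m_j)\ge\varphi(\sqrt L)$ by Jensen's inequality. The relevant counts are sums of independent indicators with means of order $N/\Omega_0\gg k$. Chebyshev's inequality completes the proof. ∎

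Choose $\gamma_0(q)>0$ so that $q-\gamma_0\ge q_0$ and $q_1(1-5\gamma_0)>q$.

### B.3 Proofs of Theorem 2(b), Theorem 2(c) and Theorem 4(b)

Take $\mathbf X=\mathbf I_p$, for which the two targets coincide. Both analysts use the initial intervals $\{\tilde y_j\}$, whose errors are $\sigma_0V_j$.

For the lower bound in Theorem 2(b), let $p=\lceil k\log k\rceil$, and let $A_i$ report the set $S_i$ of Lemma 4. That lemma applies on the event in (8), with $L=2/\gamma$. Lemma 3 with $t_i=\sigma_0\ell_i/\Omega_0$ gives excess at least $c/\sqrt{\log k}$ for every $\epsilon\le1$.

For Theorem 2(c), take $p=k^2$. In this case, and also in Theorem 4(b) by (9), we have $\|\boldsymbol\alpha\|^2=o_{\mathbb P}(p/k)$. Fix $z\ge2$. With $Z$ standard normal, choose $z'<1$ so that $\mathbb P(|Z|\le z')=\mathbb P(|Z|>z)$. Both analysts draw a uniformly random set $J$ of $\lceil2k/\mathbb P(|Z|>z)\rceil$ features. Within $J$, analyst $A_0$ reports those with $|V_j|\le z'$, and $A_1$ reports those with $|V_j|>z$.

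If $\boldsymbol\alpha_J=\mathbf 0$, the two selected sets have the same law, and their size is at least $k$ with probability tending to one. Since $\mathbb E[\|\boldsymbol\alpha_J\|^2\mid\mathcal C]=|J|\,\|\boldsymbol\alpha\|^2/p=o_{\mathbb P}(1)$, the same holds for the actual $\boldsymbol\alpha$ up to a vanishing total variation error. For these reports, $\operatorname{FCP}(\sigma_0)=0$ under $A_0$ and $\operatorname{FCP}(\sigma_0z)=1$ under $A_1$. By Lemma 3, the excess is eventually at least $(z-1)/2$. As $z$ is arbitrary, it diverges. ∎

### B.4 Proofs of Theorem 2(a) and Theorem 4(c)

Put $\rho=256\epsilon/\gamma$. If $\rho>1/2$, the lower bound follows from Section B.3, so assume $\rho\le1/2$. Choose powers of two with
$$
k\log k\le N<2k\log k,\qquad \rho^{-2}\log^4k\le b<2\rho^{-2}\log^4k,
$$
and let $m=2bN$. All $o(1)$ terms below are uniform in $\rho$.

The design has two layers of controls. The first spreads out the curator's information. The second magnifies the errors by $\rho^{-1/2}$.

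**Step 1: the design.** Let $\mathbf H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Partition its rows at random into $N$ blocks $\mathbf H_j$ of $2b$ rows. Hoeffding's (1963) inequality for sampling without replacement and a union bound show that, for some partition, every off-diagonal entry of every $(m/2b)\mathbf H_j^\top\mathbf H_j$ has modulus at most
$$
2\sqrt{(\log m)/b}\le C(\log k)^{-3/2}. \tag{10}
$$
Fix such a partition, and index the rows by $(j,l,\pm)$ with $j\le N$ and $l\le b$.

Let $p=3m+N$. Write $\mathbf V=(\mathbf V^+,\mathbf V^-,\mathbf V^{(1)},\mathbf V^{(2)})$, with blocks of lengths $m,m,m,N$. Define $\mathbf X$ through the linear map $\mathbf V\mapsto\mathbf B=\mathbf X^{-1}\mathbf V$ given by
$$
\mathbf B^\pm=\mathbf V^\pm,\qquad
\mathbf B^{(1)}=\mathbf V^{(1)}+\delta\mathbf H(\mathbf V^+-\mathbf V^-),\qquad
B^{(2)}_j=V^{(2)}_j+\frac\delta{\sqrt b}\sum_{l}\big(B^{(1)}_{jl+}-B^{(1)}_{jl-}\big).
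$$
Since $\|\mathbf X^{-1}-\mathbf I\|_{\rm op}\le2\sqrt2\,\delta+2\delta^2$, a small constant $\delta=\delta(\Lambda)\in(0,1)$ gives $\mathbf X\in\mathcal X_\Lambda$. Features are indexed by the coordinates of $\mathbf B$, and the last $N$ are the candidates for reporting.

For signs $\boldsymbol\xi\in\{\pm1\}^m$ and $\boldsymbol\zeta_j\in\{\pm1\}^b$, consider the model containing all $N$ candidates, the features $B_i^{\xi_i}$, and the features $B^{(1)}_{jl\zeta_{jl}}$.

**Step 2: its contrasts.** The rows of $\mathbf X^{-1}$ for the omitted features span the orthogonal complement of the model's column space. A projection-based contrast is therefore obtained by projecting the corresponding row of $\mathbf X^{-1}$ off the omitted rows.

Projecting off the omitted coordinates $V_i^{-\xi_i}$ turns $\mathbf B^{(1)}$ into
$$
\mathbf f=\mathbf V^{(1)}+\delta\mathbf H(\xi_iV_i^{\xi_i})_{i\le m}
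=\mathbf V^{(1)}+\frac\delta2\mathbf H(\mathbf V^+-\mathbf V^-)+\frac\delta{\sqrt2}\mathbf G, \tag{11}
$$
where $\mathbf G=\mathbf H\operatorname{diag}(\boldsymbol\xi)(\mathbf V^++\mathbf V^-)/\sqrt2$. As linear functionals of $\mathbf V$, the coordinates of $\mathbf f$ are orthogonal and have squared norm $1+\delta^2$. Projecting off the omitted ones shows that candidate $j$ has
$$
\mathbf c_j^\top\mathbf V=V_j^{(2)}+\frac\delta{\sqrt b}\sum_l\zeta_{jl}f_{jl\zeta_{jl}},\qquad s_j^2=s^2:=1+\delta^2+\delta^4 .
$$

Given $\boldsymbol\xi$, the functionals $W_{jl}=(G_{jl+}+G_{jl-})/\sqrt2$ are orthonormal. Let $\mathbf V^\perp$ be the component of $\mathbf V$ orthogonal to all of them. By (11),
$$
\mathbf c_j^\top\mathbf V=\frac{\delta^2}2U_j+D_j,\qquad U_j=\frac{\boldsymbol\zeta_j^\top\mathbf W_j}{\sqrt b},
$$
where $D_j$ depends only on $(\boldsymbol\xi,\boldsymbol\zeta,\mathbf V^\perp)$.

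Both analysts use the single point $\mathbf c_j^\top\tilde{\mathbf y}-\sigma_0D_j$ as the initial interval. Its standardized error is $\sigma_0\delta^2U_j/(2s)$. They will choose $\boldsymbol\zeta$ and $\hat{\mathcal S}$ from $\mathbf W$ and private randomness. Given $(\mathcal C,\boldsymbol\xi)$, the vector $\mathbf V^\perp$ is independent of these choices. It therefore suffices to compare the laws of $(\boldsymbol\zeta,\hat{\mathcal S})$.

**Step 3: spreading the curator's information.** Both analysts draw $\boldsymbol\xi$ uniformly, which produces a randomized Hadamard transform (Ailon and Chazelle, 2009). Work on the event in (8). The vector $\mathbf a=(\boldsymbol\alpha^++\boldsymbol\alpha^-)/\sqrt2$ then has $\|\mathbf a\|^2\le8\epsilon m/\gamma$, and
$$
\|\mathbf H_j\operatorname{diag}(\boldsymbol\xi)\mathbf a\|^2=\frac{2b}m\{\|\mathbf a\|^2+\Gamma_j(\boldsymbol\xi)\}.
$$
Here $\Gamma_j$ is a polynomial of degree two with $\|\Gamma_j\|_{L^2}\le C(\log k)^{-3/2}\|\mathbf a\|^2$, by (10).

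Bonami's inequality states that $\|\Gamma\|_{L^t}\le(t-1)\|\Gamma\|_{L^2}$ for $t\ge2$ and any polynomial $\Gamma$ of degree two in independent uniform signs (O'Donnell, 2014, Theorem 9.21). Taking $t=\log k$ gives $\mathbb P(\Gamma_j>\|\mathbf a\|^2)=o(1/N)$. With probability $1-o(1)$, the $\mathbf W_j$ are thus conditionally independent $\mathcal N(\boldsymbol\nu_j,\mathbf I_b)$ vectors with
$$
\|\boldsymbol\nu_j\|^2\le\frac{4b}m\|\mathbf a\|^2\le\frac{b\rho}8\qquad\text{for all }j. \tag{12}
$$
Condition on such a $\boldsymbol\xi$.

**Step 4: magnifying the errors.** Treat the blocks independently and drop the index $j$. For uniform signs, Gaussian integration and $\cosh t\le e^{t^2/2}$ give
$$
\mathbb E_{\boldsymbol\zeta}\exp\{(\boldsymbol\zeta^\top\mathbf w)^2/2\}\le(1-\|\mathbf w\|^2)^{-1/2}\qquad(\|\mathbf w\|<1). \tag{13}
$$
If $\|\mathbf W\|^2\le b(1+\rho/2)$, both analysts choose the pattern $\boldsymbol\zeta$ with probability
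$$
2^{-b}\sqrt{\rho/2}\;e^{(1-\rho)U^2/2},\qquad U=\boldsymbol\zeta^\top\mathbf W/\sqrt b .
$$
These probabilities sum to at most one, by (13) and $(1-\rho)(1+\rho/2)\le1-\rho/2$. In all remaining cases the block is discarded: it receives a fixed sign pattern and its candidate is not selected.

Consider the joint measure of $(\boldsymbol\zeta,\mathbf W)$ on survival, with the restriction on $\|\mathbf W\|$ removed. Put $m_{\boldsymbol\zeta}=\boldsymbol\zeta^\top\boldsymbol\nu/\sqrt{b\rho}$. Completing the square shows that:

- the pattern $\boldsymbol\zeta$ has mass $2^{-b-1/2}e^{(1-\rho)m_{\boldsymbol\zeta}^2/2}$;
- given $\boldsymbol\zeta$, we have $\sqrt\rho\,U\sim\mathcal N(m_{\boldsymbol\zeta},1)$ exactly;
- given $\boldsymbol\zeta$, the part of $\mathbf W$ orthogonal to $\boldsymbol\zeta$ keeps its original Gaussian law.

By (12) and (13), the total mass lies between $\sqrt{1/2}$ and $\sqrt{4/7}$. The same inequalities bound the integrals of $m_{\boldsymbol\zeta}^4$ and $e^{\rho U^2/4}$ by absolute constants. Assigning the remaining mass to discarding the block defines an *ideal* experiment.

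The real and ideal experiments differ by the ideal mass of surviving with $\|\mathbf W\|^2>b(1+\rho/2)$. This event requires either $\rho U^2>b\rho^2/4$, or squared norm above $b(1+\rho/4)$ for the orthogonal part. That squared norm is noncentral chi-squared with mean at most $b(1+\rho/8)$. Both events therefore have mass at most $Ce^{-cb\rho^2}=o(1/N)$. We may replace all $N$ blocks by their ideal versions at total variation cost $o(1)$.

**Step 5: selection.** In the ideal experiment, with probability $1-o(1)$, at least $N/2$ blocks survive and their average $m_{\boldsymbol\zeta}^2$ is bounded by an absolute constant. Condition on the surviving blocks and their patterns. Analyst $A_i$ applies the rule $S_i$ of Lemma 4 to the independent variables $\sqrt\rho\,U_j$. The hypotheses of Lemma 3 then hold for large $k$, with
$$
t_i=\frac{\sigma_0\delta^2\ell_i}{2s\sqrt\rho\,\Omega_0}.
$$
The excess is at least $t_1-t_0\ge c(\epsilon\log k)^{-1/2}$, which proves Theorem 2(a).

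The holdout condition entered only through (8). For Theorem 4(c), use this design with $\epsilon=(\log k)^{-3}$, so that $p\asymp k\log^{11}k$. For indistinguishable curators, (9) implies (8) when $k$ is large. Their excess is therefore at least $c\log k$. ∎

### B.5 Proof of Theorem 3

Use the design of Section B.4 with $m=k$ and without its last layer, so that $p=3k$. No partition of $\mathbf H$ is needed. The analysts draw $\boldsymbol\xi$ uniformly. Their model consists of the $k$ features $B_i^{\xi_i}$ and the features $B_l^{(1)}$ for $l$ in a set $S$ chosen below. All of these are reported.

For $l\in S$, (11) gives
$$
\mathbf c_l^\top\mathbf V=f_l=\delta G_l/\sqrt2+D_l,\qquad s_l=s:=\sqrt{1+\delta^2},
$$
where $(D_l)_{l\le k}$ is independent of $\mathbf G$ given $(\mathcal C,\boldsymbol\xi)$. Use the initial point $\mathbf c_l^\top\tilde{\mathbf y}-\sigma_0D_l$. The $G_l$ are conditionally independent $\mathcal N(m_l,1)$ variables. On the event in (8), Hoeffding's inequality gives $\max_l|m_l|\le k^{-a/3}$ with probability $1-o(1)$.

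We now match moments, as in Lepski et al. (1999). Let $Z$ be standard normal, choose $\ell_0$ with $\mathbb P(|Z|>\ell_0)=q$, and fix an integer $r>3/a$. In $L^2([-2\ell_0,2\ell_0],\varphi)$, project $\mathbf 1\{|t|>\ell_0\}$ off the polynomials of degree less than $r$. The residual is bounded and nonzero. Extend it by zero and multiply it by a small positive constant to obtain $\psi$ with
$$
|\psi|\le\tfrac12,\qquad \mathbb E[\psi(Z)Z^i]=0\quad(0\le i<r),\qquad \mathbb E[\psi(Z)\mathbf 1\{|Z|>\ell_0\}]>0 .
$$
Analyst $A_0$ puts $l$ in $S$ with probability $\frac12-\psi(G_l)$, and $A_1$ does so with probability $\frac12+\psi(G_l)$. Since $\mathbb E\psi(m_l+Z)=O(|m_l|^r)$, the two laws of $S$ are within $O(k^{1-ra/3})=o(1)$ in total variation.

It remains to give intervals to the features $B_i^{\xi_i}$. For the first $\lceil qk\rceil$ of them, use a point $p$ standard errors above the twin's least-squares estimate. For the others, use that estimate plus or minus $p$ standard errors. These intervals are determined by $\mathcal C$ and the model. All standardized least-squares errors are at most $\|\mathbf V\|=O_{\mathbb P}(\sqrt p)$ in modulus. For bounded $t$, with probability $1-o(1)$, the first group therefore misses and the second covers.

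For fixed $\ell>0$, the law of large numbers gives
$$
\operatorname{FCP}\Big(\frac{\sigma_0\delta\ell}{\sqrt2\,s}\Big)\longrightarrow
\frac23\Big\{q+\frac12\mathbb P(|Z|>\ell)\mp\mathbb E[\psi(Z)\mathbf 1\{|Z|>\ell\}]\Big\}
$$
in probability, with the minus sign for $A_0$. At $\ell=\ell_0$, the limit is below $q$ for $A_0$ and above $q$ for $A_1$. By continuity, it remains above $q$ for $A_1$ at some $\ell_1>\ell_0$. For $\gamma$ small in terms of $(q,a)$, Lemma 3 gives excess at least $\delta(\ell_1-\ell_0)/(2s)$. ∎
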